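# Simultaneous spectral moment matching, with optimal sequences on vertex-transitive graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This note proves the existence of equal-weight quadrature sequences that balance all frequencies of a graph at once. Every finite connected weighted graph with a fully supported target measure has one sequence whose first $m$ terms match the first $K$ spectral moments with Euclidean error $O(R_K^2/m)$, for all $m$ and $K$. Here $R_K^2$ is the maximum of the sum of squares of the first $K$ nonconstant eigenfunctions.

On a vertex-transitive graph with $n$ vertices and uniform target, this sequence is optimal for every Sobolev order $s>0$ and every horizon $M\ge\log n$, up to a factor depending only on $s$. The least possible value of $\max_{m\le M}m^2D_{-s}^2$, where $D_{-s}$ is spectral discrepancy, has order $\sum_k\min\{k,M\}\lambda_k^{-s}$.

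The construction applies to general orthonormal systems. For a uniformly bounded system of continuous mean-zero functions on a compact metric space, it keeps every partial sum of the $k$th function within $O(\sqrt k)$. For exponentials on the circle, this attains the order of Clunie's lower bound.

## 1 Classical Weyl sums and extensible rules

For a sequence $x_1,x_2,\ldots$ in $\mathbb R/\mathbb Z$, put
$$A_k=\sup_{m\ge1}\Big|\sum_{l=1}^m e^{2\pi ikx_l}\Big|.$$
A function with absolutely convergent Fourier series then satisfies
$$\Big|\frac1m\sum_{l=1}^m f(x_l)-\int f\Big|\le\frac1m\sum_{k\ne0}A_k|\widehat f(k)|$$
at every sample size. Erdős asked how slowly $A_k$ can grow. Clunie [11] proved that $A_k\ge c\sqrt k$ for infinitely many $k$. The best earlier upper bound known to me is $O(\sqrt{k\log 2k})$, due to Alexeev, Putterman, Sawhney, Sellke and Valiant [2].

The note [1] develops spectral Koksma–Hlawka inequalities on graphs. For one prescribed bandwidth $K$, its Theorem 6.7 gives a sequence with moment error at most $2KR_K/m$. That sequence visits at most $K+1$ vertices and does not control higher frequencies. Remark 6.8 and Section 7 of [1] lead to two questions.

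(i) Can one sequence match every bandwidth, at every sample size, with no loss from the number of bandwidths?

(ii) How does the Laplacian spectrum determine the best possible Sobolev error of a sequence?

Sections 3–5 give a positive answer to (i), with moment error $O(R_K^2/m)$. Section 6 answers (ii) on vertex-transitive graphs, for horizons at least $\log n$. On a general graph it determines the best coefficient of $1/m$ up to a factor that depends on $s$ and on eigenfunction localization.

## 2 Graphs, eigenfunctions, and block systems

Let $G=(V,E,w)$ be a finite connected graph with positive edge weights and $n\ge2$ vertices. Let $\mu$ be a probability measure of full support. The Laplacian
$$\mathcal Lf(u)=\frac1{\mu(u)}\sum_v w_{uv}\,(f(u)-f(v))$$
has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ and real eigenfunctions $\phi_0=1,\phi_1,\ldots,\phi_{n-1}$, orthonormal in $L^2(\mu)$. Put
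$$R_K^2=\max_v\sum_{k=1}^K\phi_k(v)^2,\qquad\text{so that } R_K^2\ge K.$$

For a signed measure $\xi$ and a vector-valued function $F$, write $\xi(F)=\int F\,d\xi$. A sequence $v_1,v_2,\ldots$ has empirical measures $\nu_m$ and unnormalized errors
$$\eta_m=m(\nu_m-\mu)=\sum_{i=1}^m\delta_{v_i}-m\mu .$$
Its spectral discrepancy of order $s>0$ is given by
$$m^2D_{-s}(\nu_m,\mu)^2=\sum_{k\ge1}\lambda_k^{-s}\,\eta_m(\phi_k)^2 .$$
Thus $D_{-s}$ is the worst integration error over signals with $\sum_k\lambda_k^s\widehat f_k^{\,2}\le1$.

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm op}$ are the Hilbert–Schmidt and operator norms. Constants $C$ are absolute unless stated otherwise.

**Definition 2.1 (Block system).** A *block system* on a probability space is a list of maps $\Phi_0=1,\Phi_1,\Phi_2,\ldots$ into Euclidean spaces whose coordinates, taken together, are orthonormal. It comes with bounds $\rho_b\ge\sup|\Phi_b|^2$, where $\rho_0=1$. Put
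$$\kappa_b=\rho_0+\dots+\rho_b,\qquad r(b)=\lceil\log_2\kappa_b\rceil .$$
For $r\ge0$, let $z_r$ be the concatenation of the blocks with $r(b)\le r$.

Since $\rho_b\ge1$, the vector $z_r$ contains at most $2^r$ blocks. Also $|z_r|^2\le2^r$ and $\mu(z_r\otimes z_r)=I$. Until Corollary 4.2, the underlying space $V$ is finite.

**Definition 2.2 (Scale seminorms).** For $r\ge0$, let $\mathcal F_r$ consist of the maps
$$\frac{\Phi_b}{\sqrt{\rho_b}},\quad \frac{\Phi_b\otimes z_r}{\sqrt{\rho_b2^r}}\quad(r(b)\le r),\qquad\qquad \frac{z_u}{2^{u/2}}\quad(1\le u\le2^r).$$
For $j\ge0$, define
$$\|\xi\|_j=\sup_{r\ge0}\,2^{-|j-r|/8}\max_{F\in\mathcal F_r}|\xi(F)| .$$

The family $\mathcal F_r$ contains the constant $1$ and has at most $3\cdot2^r$ members, each bounded in norm by $1$. Hence
$$|\xi(V)|\le\|\xi\|_j\le\sum_v|\xi(v)|,\qquad \|\xi\|_{j-1}\le2^{1/8}\|\xi\|_j. \tag{1}$$

## 3 Rounding with compensation

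We use two published results. Royen's Gaussian correlation inequality [17] states that the standard Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures.

The second is a special case of the partial-coloring theorem of Reis and Rothvoss [16], with the cube rescaled. Suppose that $\mathcal K\subset\mathbb R^p$ is closed, symmetric and convex, with Gaussian measure at least $e^{-90p}$. Let $U$ be a subspace of dimension at least $3p/4$, and let $y\in[0,1]^p$. Then there is $\Delta\in C\mathcal K\cap U$ such that $y+\Delta$ lies in $[0,1]^p$ and has at least $2p/3$ coordinates in $\{0,1\}$.

**Lemma 3.1 (Partial rounding).** Let $p\le N$, where $N$ is real. Let $y\in[0,1]^p$, and let $U\subset\mathbb R^p$ have codimension at most $N/12$. Let $T_1,T_2,\ldots$ be linear maps from $\mathbb R^p$ to Euclidean spaces, with tolerances $t_i\ge1$ satisfying $\sum_it_i^{-16}\le30N$. Then there is $\Delta\in U$ such that $y+\Delta\in[0,1]^p$ has at most $N/3$ fractional coordinates and
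$$|T_i\Delta|\le C_0\,t_i\|T_i\|_{\rm HS}\qquad\text{for all }i,$$
where $C_0$ is absolute.

*Proof.* If $p\le N/3$, take $\Delta=0$. Otherwise $N<3p$, so $\dim U\ge3p/4$. For a standard Gaussian vector $\gamma$, the singular value decomposition and Jensen's inequality give
$$\mathbb E|T_i\gamma|^{16}\le15!!\,\|T_i\|_{\rm HS}^{16}\le\tfrac12\,3^{16}\|T_i\|_{\rm HS}^{16}.$$
The set $\{x:|T_ix|\le3t_i\|T_i\|_{\rm HS}\}$ therefore has Gaussian measure at least $1-t_i^{-16}/2\ge\exp(-t_i^{-16})$. By Gaussian correlation, the intersection of these sets has measure at least $e^{-90p}$. Apply the partial-coloring theorem to it. ∎

Rounding alone cannot make the error in a low frequency tend to zero as the number of points grows, because of parity obstructions. The next proposition achieves this by also making small fractional changes on well-distributed lists of *helper* points. We identify a list with its counting measure.

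**Proposition 3.2 (Compensated rounding).** There is an absolute constant $C_1\ge1$, and for each $\Lambda\ge1$ a constant $C_2(\Lambda)$, with the following property. Let $W=2^j$, and let $H_1,\ldots,H_6$ be lists of points satisfying
$$|H_g|\le2W,\qquad\|H_g-W\mu\|_j\le\Lambda\sqrt W. \tag{2}$$
Let $(v_i)$ be a list of at most $4W$ points, and let $y_i,c_{gi}\in[0,1]$. Then there are $y_i'\in\{0,1\}$ and $h_g\in[-\frac1{48},\frac1{48}]^{H_g}$ such that the measures
$$\alpha_g=\sum_ic_{gi}(y_i'-y_i)\delta_{v_i},\qquad\beta_g=\sum_{x\in H_g}h_g(x)\delta_x$$
satisfy, for every $g$ and every $b\ge0$,
$$\|\alpha_g\|_j,\ \|\beta_g\|_j\le C_1\sqrt W, \tag{3}$$
$$|(\alpha_g+\beta_g)(\Phi_b)|\le C_2(\Lambda)\sqrt{\rho_b\kappa_b}\;2^{-|j-r(b)|/8}. \tag{4}$$

*Proof.* Let $q_0$ be a large positive integer, depending only on $\Lambda$. We round in phases $q=0,1,\ldots$. In phase $q$, put
$$N=4W\,3^{-q},\qquad r=j-q_0-q,\qquad \ell=2^{-q_0-q}.$$
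The phase begins with at most $N$ fractional coordinates and changes only those, by a vector $\Delta$. It also adds a vector $B_g\Delta$ to each $h_g$, which starts at zero. If $r<0$, take $B_g=0$ and let $U$ be the whole space. Otherwise define $B_g$ and $U$ as follows, suppressing the index $g$.

*The compensation map.* Let $Z$ have rows $z_r(x)^{\mathsf T}$ for $x\in H$, and put $S=Z^{\mathsf T}Z$. Apply (2) to the maps $\Phi_b\otimes z_r$ and sum the squares over $r(b)\le r$. This gives
$$\|S-WI\|_{\rm HS}^2\le\Lambda^2W\,4^r\,2^{(j-r)/4}.$$
The number of eigenvalues of $S$ below $W/2$ is therefore at most
$$4\Lambda^2W\,2^{-7(q_0+q)/4}\le N/144,$$
because $2^{7/4}>3$ and $q_0$ is large. Call the corresponding eigenvectors *deficient*. Let $S^+$ vanish on their span and invert $S$ on its orthogonal complement. Then $\|S^+\|_{\rm op}\le2/W$.

Let $Y$ have columns $c_{gi}z_r(v_i)$, indexed by the fractional coordinates, and set $B^0=-ZS^+Y$. Then
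$$\|B^0\|_{\rm HS}^2=\operatorname{tr}(Y^{\mathsf T}S^+Y)\le 2N2^r/W=2\ell N .$$
So at most $N/144$ singular values of $B^0$ exceed $\sqrt{288\ell}$.

Let $U$ consist of the vectors $\Delta$ satisfying two conditions for each $g$: $\Delta$ is orthogonal to the right singular vectors of these large singular values, and $Y\Delta$ is orthogonal to the deficient eigenvectors. The codimension of $U$ is at most $N/12$. Put $B=B^0P_U$, where $P_U$ is the orthogonal projection onto $U$. Then
$$\|B\|_{\rm op}^2\le288\ell,\qquad\|B\|_{\rm HS}^2\le2\ell N,\qquad Y\Delta+Z^{\mathsf T}B\Delta=0\quad(\Delta\in U). \tag{5}$$
By the last identity, this phase contributes nothing to $(\alpha_g+\beta_g)(\Phi_b)$ when $r(b)\le r$.

*The constraints.* For each $g$, use the following linear maps in Lemma 3.1.

(a) Each nonzero row $B_x$ of $B$, with tolerance $\sqrt{288\ell}/|B_x|\ge1$. By (5), their sum of $t^{-16}$ is at most $N/144$.

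(b) For each $u\ge0$ and $F\in\mathcal F_u$, the two maps
$$\Delta\mapsto\sum_ic_{gi}\Delta_iF(v_i),\qquad\Delta\mapsto\sum_{x\in H}(B\Delta)_xF(x),$$
with tolerance $2^{(q+|j-u|)/8}$. Their sum of $t^{-16}$ is at most $6\cdot4^{-q}\sum_u2^u4^{-|j-u|}\le4N$. Their Hilbert–Schmidt norms are at most $\sqrt N$ and $\sqrt{2W}\|B\|_{\rm op}$ respectively, hence at most $24\sqrt W\,2^{-q/2}$.

(c) For each $b$ with $r<r(b)\le j$, the map
$$T_b\Delta=\sum_ic_{gi}\Delta_i\Phi_b(v_i)+\sum_{x\in H}(B\Delta)_x\Phi_b(x),$$
with tolerance $2^{q/8}$. Their sum of $t^{-16}$ is at most $W4^{-q}\le N/4$.

The total over the six values of $g$ is below $30N$. Lemma 3.1 thus supplies a vector $\Delta$ that leaves at most $N/3$ fractional coordinates. After finitely many phases none remain.

*Summing the phases.* By (a),
$$|h_g(x)|\le C_0\sqrt{288}\sum_{q\ge0}2^{-(q_0+q)/2}\le\tfrac1{48}$$
when $q_0$ is large. By (b), estimate (3) holds with $C_1=24C_0\sum_q2^{-3q/8}$, which does not depend on $\Lambda$. If $r(b)>j$, applying (3) to $\Phi_b/\sqrt{\rho_b}\in\mathcal F_{r(b)}$ gives (4).

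Now suppose that $u=r(b)\le j$, and put $d=j-u$. Only phases with $r<u$, that is, with $q>d-q_0$, contribute to (4). Consider such a phase, and let $Q$ have rows $\Phi_b(x)^{\mathsf T}$ for $x\in H$. The helper term of $T_b$ is $Q^{\mathsf T}B$, which vanishes if $r<0$.

If $r\ge0$, orthonormality gives $\mu(\Phi_b\otimes z_r)=0$. Thus $Q^{\mathsf T}Z$ is a submatrix of $(H-W\mu)(\Phi_b\otimes z_u)$. The orthogonal projection $P=ZS^+Z^{\mathsf T}$ satisfies $PB=B$, and (2) gives
$$\|PQ\|_{\rm HS}^2\le\frac2W\|Q^{\mathsf T}Z\|_{\rm HS}^2\le2\Lambda^2\rho_b2^u\,2^{d/4}.$$
Use $\|Q^{\mathsf T}B\|_{\rm HS}\le\|PQ\|_{\rm HS}\|B\|_{\rm op}$ and $3>2^{3/2}$ to obtain
$$\|T_b\|_{\rm HS}\le\sqrt{N\rho_b}+\|Q^{\mathsf T}B\|_{\rm HS}\le24\Lambda\sqrt{\rho_b2^u}\,\big(2^{d/2-3q/4}+2^{d/8-q/2}\big).$$
Multiply by $C_02^{q/8}$ and sum over $q>d-q_0$. The result is at most a constant depending on $\Lambda$ times $\sqrt{\rho_b2^u}\,(2^{-d/8}+2^{-d/4})$. Since $2^u\le2\kappa_b$, this proves (4). ∎

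## 4 A simultaneous moment-matching theorem

The bound (4) is summable over $j$. To use it at every scale, we fix the sample points first and determine their order gradually, from coarse time scales to fine ones. The points form two teams. While one team is rounded, the other supplies the helpers.

**Theorem 4.1 (Simultaneous moment matching).** Every block system on a finite probability space admits a sequence $v_1,v_2,\ldots$ such that, for all $m\ge1$ and $b\ge1$,
$$|\eta_m(\Phi_b)|^2\le C\rho_b\kappa_b, \tag{6}$$
$$\sum_{b'=1}^b|\eta_m(\Phi_{b'})|^2\le C\kappa_b\min\{\kappa_b,\ m+\log\kappa_b\}. \tag{7}$$

*Proof.* Put $\Lambda=200C_1$, and let $j_0$ be the least integer with $2^{j_0}\ge\Lambda^2$. Both are absolute constants.

*States.* A *token* carries a fixed point of $V$ and a probability distribution on the positions $a\in\mathbb Z$. It is *settled* if this distribution is a point mass. Each token belongs to team $0$ or team $1$. Let $\pi_a^\tau$ be the measure on $V$ that counts the tokens of team $\tau$, each weighted by its probability at $a$. A *state at level $j$* has three properties.

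1. All tokens of one team are settled.
2. The other team is partitioned into groups $G_a$, $a\in\mathbb Z$. Each $G_a$ has at most $2^{j+2}$ tokens, all supported in $\{2a-1,2a,2a+1\}$.
3. For both teams and all $a$, $\ \|\pi^\tau_a-2^j\mu\|_j\le\Lambda2^{j/2}$.

Take a large $j^*$. Choose a nonnegative integer measure $\Pi$ of mass $2^{j^*}$ with $|\Pi(v)-2^{j^*}\mu(v)|\le1$ for all $v$, and put $\mu^*=2^{-j^*}\Pi$. Give each team a settled copy of $\Pi$ at every position. For one team, let $G_a$ contain the tokens at $2a$ and $2a+1$. By (1), this is a state at level $j^*$.

*Descending one level.* Take a state at level $j>j_0$, and put $W=2^j$. Let $H_a$ list the tokens of the settled team at position $a$. By property 3 and (1), these lists satisfy (2).

Refine the distribution of every token by the linear rule
$$\delta_a\mapsto\tfrac14\delta_{2a-1}+\tfrac12\delta_{2a}+\tfrac14\delta_{2a+1}. \tag{8}$$
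The team measures at $2a$ and $2a+1$ become $\frac12\pi_a^\tau$ and $\frac14(\pi_a^\tau+\pi_{a+1}^\tau)$. Each is within $\frac12\Lambda\sqrt W$ of $2^{j-1}\mu$ in $\|\cdot\|_j$.

Call the space between positions $g$ and $g+1$ *gap $g$*. The *flux* of a modification through this gap is the signed measure on $V$ that weights each token by the change in its probability of $(-\infty,g]$. Fluxes $\omega_g$ change the measure at position $a$ by $\omega_a-\omega_{a-1}$. Assign the helper list $H_a$ to the two gaps $2a-1$ and $2a$.

After refinement, the group $G_a$ is supported on $4a-3,\ldots,4a+3$, which encloses six gaps. We settle it in six steps, indexed by $p=4a-3,\ldots,4a+2$. At step $p$, each unsettled token of the group has distribution
$$y_i\delta_p+(1-y_i)\sigma_i,$$
where $\sigma_i$ is a probability distribution on $\{p+1,\ldots,4a+3\}$. Replacing $y_i$ by $y_i'$ changes its probability of $(-\infty,g]$ by $c_{gi}(y_i'-y_i)$, where
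$$c_{gi}=\mathbf 1_{p\le g}-\sigma_i((-\infty,g])\in[0,1].$$
Choose $y'$ by Proposition 3.2, using the helper lists of the six gaps. The group then has flux $\alpha_g$. Give the helpers flux $\beta_g$, by increasing the probability of $(-\infty,g]$ for helper $x$ by $h_g(x)$.

Each gap is enclosed by at most two groups, so it takes part in at most twelve steps. A helper therefore ends with distribution
$$\big(\tfrac14+h,\ \tfrac12-h+h',\ \tfrac14-h'\big),\qquad|h|,|h'|\le\tfrac14,$$
which is nonnegative. The teams have now exchanged roles, and the lists $H_a$ are the new groups. This gives properties 1 and 2 at level $j-1$. By (1) and (3), each new team measure differs from $2^{j-1}\mu$ in $\|\cdot\|_{j-1}$ by at most
$$2^{1/8}\big(\tfrac12\Lambda+24C_1\big)2^{j/2}\le\Lambda2^{(j-1)/2}.$$
So property 3 holds too. The combined flux $\omega^{(j)}$ of both teams satisfies
$$\|\omega_g^{(j)}\|_j\le C2^{j/2},\qquad|\omega_g^{(j)}(\Phi_b)|\le C\sqrt{\rho_b\kappa_b}\;2^{-|j-r(b)|/8}. \tag{9}$$

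*The cumulative error.* At each level $j$ we maintain signed measures $J_a$ with
$$\pi_a^0+\pi_a^1=2^{j+1}\mu^*+J_a-J_{a-1}. \tag{10}$$
Initially $J=0$. Under (8), replace $J$ by
$$J'_{2a}=\tfrac34J_a+\tfrac14J_{a-1},\qquad J'_{2a+1}=\tfrac34J_a+\tfrac14J_{a+1},$$
and then add the flux $\omega^{(j)}$. This preserves (10), since
$$J'_{2a}-J'_{2a-1}=\tfrac12(J_a-J_{a-1}),\qquad J'_{2a+1}-J'_{2a}=\tfrac14(J_{a+1}-J_{a-1}).$$
In any seminorm, the map $J\mapsto J'$ does not increase the supremum of the entries, and it at least halves the supremum of consecutive differences. At level $j_0$ it follows that, for every $F$ and $a\ge1$,
$$|(J_a-J_0)(F)|\le C\sum_{j=j_0+1}^{j^*}\min\{1,a2^{-j}\}\,\sup_g|\omega^{(j)}_g(F)|. \tag{11}$$
By (9), this gives $|(J_a-J_0)(\Phi_b)|\le C\sqrt{\rho_b\kappa_b}$ for all $b\ge0$.

*The sequence.* At level $j_0$, assign each token of $G_a$ to position $2a$. List the tokens at positive positions in order of position, breaking ties arbitrarily. Only $O(1)$ tokens are assigned to, or supported at, any one position.

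Suppose that the $m$th token is at position $a$. Summing (10) gives
$$\sum_{i\le m}\delta_{v_i}=2^{j_0+1}a\,\mu^*+J_a-J_0+O(1),$$
where $O(1)$ denotes a measure of bounded $\ell^1$ norm. Testing with $\Phi_0=1$ shows that $|m-2^{j_0+1}a|\le C$. The same count shows that the list is infinite. Hence
$$\eta_m^*:=\sum_{i\le m}\delta_{v_i}-m\mu^*=J_a-J_0+O(1).$$
This proves (6) for $\eta^*_m$. Summing over blocks gives the first bound in (7).

For the second bound, put $u=r(b)$, and take the least $r$ with $2^r\ge\max\{m,u\}$. Then $F=z_u/2^{u/2}$ belongs to $\mathcal F_r$, and $a\le C2^r$. By (9) and (11),
$$|\eta_m^*(F)|\le C+C\sum_j\min\{1,2^{r-j}\}\,2^{j/2+|j-r|/8}\le C2^{r/2}.$$
Thus $|\eta_m^*(z_u)|^2\le C2^u(m+u)$, as required.

Finally let $j^*\to\infty$. Then $\mu^*\to\mu$, and a subsequence of the constructed sequences converges coordinatewise in $V^{\mathbb N}$. Its limit satisfies (6) and (7). ∎

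**Corollary 4.2 (Compact spaces).** Theorem 4.1 holds for every finite or countable block system of continuous maps on a compact metric space with a Borel probability measure.

*Proof.* Retain finitely many blocks. By Carathéodory's theorem, some finitely supported probability measure gives the same integrals to all products of two retained coordinates. Apply Theorem 4.1 to that measure. For $b\ge1$, the quantity $\eta_m(\Phi_b)=\sum_{i\le m}\Phi_b(v_i)$ is the same for both measures. Let the number of blocks increase, and pass to a coordinatewise convergent subsequence. ∎

## 5 Spectral moments and individual coefficients

**Corollary 5.1 (All bandwidths at once).** For every pair $(G,\mu)$ as in Section 2, there is one sequence such that, for all $m\ge1$ and $1\le K<n$,
$$\sum_{k=1}^K\eta_m(\phi_k)^2\le CR_K^2\min\{R_K^2,\ m+\log R_K\}. \tag{12}$$

*Proof.* For $i\ge0$, form a block from the eigenfunctions with $2^{i-1}<R_k^2\le2^i$, and give it the bound $2^i$. Discard empty blocks. The block containing $\phi_K$ has $\kappa_b\le2^{i+1}<4R_K^2$. Apply (7). ∎

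When $R_K^2=O(K)$, the moment error is $O(K/m)$. The bound in [1] is then $O(K^{3/2}/m)$, for a sequence that depends on $K$. That bound remains smaller for a single bandwidth with $R_K\gg K$.

**Corollary 5.2 (Square-root bounds for every coefficient).** Let $1,\phi_1,\phi_2,\ldots$ be continuous orthonormal functions on a compact metric probability space, with $|\phi_k|\le L$ for all $k$. Then there is a sequence such that
$$\Big|\sum_{i=1}^m\phi_k(v_i)\Big|\le CL^2\sqrt k\qquad\text{for all }m,k\ge1. \tag{13}$$

*Proof.* Use blocks of one function each, with $\rho_k=L^2$ and $\kappa_k\le2L^2k$, in Corollary 4.2. ∎

Sines and cosines give $A_k\le C\sqrt k$ for $k\ge1$ in the setting of Section 1, which matches Clunie's lower bound.

An abelian Cayley graph with uniform measure has a real eigenbasis with $L=\sqrt2$. There the coefficient inequality of [1, Proposition 6.4] becomes
$$\Big|\int f\,d\nu_m-\int f\,d\mu\Big|\le\frac Cm\sum_{k=1}^{n-1}\sqrt k\,|\widehat f_k|$$
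for every signal $f$ and every $m$.

## 6 Optimal spectral discrepancy

The lower bounds use positivity of the heat kernel, as in the Montgomery-type estimates of [4]. Put
$$p_t(u,v)=\sum_{k\ge0}e^{-t\lambda_k}\phi_k(u)\phi_k(v)\ge0,\qquad\theta(t)=\sum_{k\ge0}e^{-t\lambda_k}=\int p_t(v,v)\,d\mu(v),$$
and let $e_t(m)=\sum_{k\ge1}e^{-t\lambda_k}\eta_m(\phi_k)^2$.

**Lemma 6.1 (Heat-kernel lower bound).** Fix $t>0$. If $p_t(v,v)\ge P\ge1$ for all $v$, then every sequence satisfies
$$\frac1M\sum_{m=1}^Me_t(m)\ge\frac1{64}(P-1)\min\{P,M\}\qquad(M\ge1). \tag{14}$$
On any graph, every sequence with $\nu_m\to\mu$ satisfies
$$\liminf_{M\to\infty}\frac1M\sum_{m=1}^Me_t(m)\ge\frac1{32}(\theta(t)-1)\,\theta(t). \tag{15}$$

*Proof.* For a window of length $l$, discarding the nonnegative off-diagonal values of $p_t$ gives
$$2e_t(a)+2e_t(a+l)\ge\sum_{i,i'=a+1}^{a+l}\big(p_t(v_i,v_{i'})-1\big)\ge\sum_{i=a+1}^{a+l}p_t(v_i,v_i)-l^2 .$$
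Take $l=\max\{1,\lfloor\min\{P,M\}/2\rfloor\}$ and sum over $0\le a\le M-l$. Then (14) follows from
$$M-l+1\ge M/2,\qquad l\ge\min\{P,M\}/4,\qquad P-l\ge(P-1)/2.$$
For (15), take $l=\max\{1,\lfloor\theta(t)/2\rfloor\}$. The average over $a$ of the right-hand side of the window inequality tends to $l(\theta(t)-l)\ge\theta(t)(\theta(t)-1)/8$. ∎

Set $\lambda_n=\infty$, and define
$$\Psi_s(M)=\sum_{k=1}^{n-1}\frac{\min\{k,M\}}{\lambda_k^{s}},\qquad \mathcal A=\max_{K\ge1:\ \lambda_K<\lambda_{K+1}}\frac{R_K^2}K .$$
The localization constant $\mathcal A$ does not depend on the choice of eigenbasis. Automorphisms of a weighted graph are understood to preserve the weights.

**Theorem 6.2 (One sequence for all Sobolev orders).** Let $(\nu_m)$ come from the sequence of Corollary 5.1, and let $(\nu_m')$ come from an arbitrary sequence. The following hold for all $s>0$.

(i) For every pair $(G,\mu)$ as in Section 2,
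$$\sup_mm^2D_{-s}(\nu_m,\mu)^2\le C\mathcal A^2\,\Psi_s(\infty),\qquad\sup_mm^2D_{-s}(\nu'_m,\mu)^2\ge2^{-s-5}\,\Psi_s(\infty).$$

(ii) If $G$ is vertex-transitive and $\mu$ is uniform, then $\mathcal A=1$. For every integer $M\ge\log n$,
$$\max_{m\le M}m^2D_{-s}(\nu_m,\mu)^2\le C\,\Psi_s(M),\qquad\frac1M\sum_{m=1}^Mm^2D_{-s}(\nu'_m,\mu)^2\ge2^{-s-6}\,\Psi_s(M).$$

*Proof.* Summation by parts gives
$$m^2D_{-s}(\nu_m,\mu)^2=\sum_{K=1}^{n-1}(\lambda_K^{-s}-\lambda_{K+1}^{-s})\sum_{k=1}^K\eta_m(\phi_k)^2 .$$
Only indices with $\lambda_K<\lambda_{K+1}$ contribute. For these, (12) bounds the inner sum by $C\mathcal A^2K^2\le2C\mathcal A^2\sum_{k\le K}k$. Reversing the summation proves the upper bound in (i).

In the transitive case, spectral projectors commute with automorphisms and so have constant diagonal. Thus $R_K^2=K$ at every contributing index. For $m\le M$ and $M\ge\log n$, the inner sum is at most
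$$CK\min\{K,M\}\le2C\sum_{k\le K}\min\{k,M\}.$$
This proves the upper bound in (ii).

For the lower bounds, form $e_t$ from the arbitrary sequence. Then
$$m^2D_{-s}(\nu'_m,\mu)^2=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e_t(m)\,dt .$$
Since $\theta(t)\ge ke^{-t\lambda_k}$ for every $k$,
$$(\theta(t)-1)\min\{\theta(t),M\}\ge\sum_{k\ge1}\min\{k,M\}\,e^{-2t\lambda_k}.$$
The right-hand side integrates against $t^{s-1}/\Gamma(s)$ to $2^{-s}\Psi_s(M)$. For (ii), apply (14) with $P=\theta(t)$. For (i), we may assume that the supremum is finite, so that $\nu'_m\to\mu$. Then apply (15) and Fatou's lemma. ∎

**Remark 6.3 (Sharpness of the square root).** If a sequence on any graph satisfies $|\eta_m(\phi_k)|\le c\sqrt k$ for all $m$ and $k$, then letting $s\to0$ in Theorem 6.2(i) gives $c^2\ge1/32$.

**Remark 6.4 (Rates from spectral growth).** On a $d$-dimensional discrete torus with equal sides and uniform measure, normalized so that $\lambda_1=1$, one has $\lambda_k\asymp k^{2/d}$. For $\max\{2,\log n\}\le M\le n$, the optimal value of $\max_{m\le M}m^2D_{-s}^2$ therefore has the following order, with constants depending on $d$ and $s$.

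| $s<d/2$ | $s=d/2$ | $d/2<s<d$ | $s=d$ | $s>d$ |
|---|---|---|---|---|
| $Mn^{1-2s/d}$ | $M\log(2n/M)$ | $M^{2-2s/d}$ | $\log M$ | $1$ |

One sequence attains all five.

**Corollary 6.5 (Closed manifolds).** Every closed connected Riemannian manifold of dimension $d$, with normalized volume $\mu$, has one sequence such that, for all $s>d/2$ and $m\ge2$,
$$D_{-s}(\nu_m,\mu)\lesssim\begin{cases}m^{-s/d},&d/2<s<d,\\ m^{-1}\sqrt{\log m},&s=d,\\ m^{-1},&s>d.\end{cases}$$
The constants depend on $s$ and the manifold. No sequence has error of smaller order for any such $s$.

*Proof.* The local Weyl law [14] gives $R_K^2\lesssim K$ and $\lambda_k\asymp k^{2/d}$. By Corollary 4.2, estimate (12) holds on the manifold. Summing over dyadic $K$ gives
$$m^2D_{-s}^2\lesssim\sum_KK^{1-2s/d}\min\{K,m+\log K\},$$
which yields the three rates. The proof of (14) also applies on the manifold, and for small $t$ one can take $P\asymp t^{-d/2}$. Integrating against $t^{s-1}$ shows that, for large $M$, the mean of $m^2D_{-s}^2$ over $m\le M$ is at least of order $M^{2-2s/d}$, $\log M$ and $1$, respectively. ∎

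## 7 Interpretation and research directions

On a vertex-transitive graph, Theorem 6.2 assigns the $k$th frequency a cost of $\min\{k,M\}$ in squared unnormalized error. Independent sampling pays $M$ for every frequency. The gain from quasi–Monte Carlo is therefore determined by the eigenvalues, and it can be obtained without knowing the smoothness of the integrand or the final sample size.

Three questions remain open here.

1. Find the optimal order for all $s$ on graphs with localized eigenfunctions, where the two bounds in Theorem 6.2(i) differ by a factor of order $\mathcal A^2$.
2. Decide whether the same sequence can also have optimal cut discrepancy.
3. Find a practical construction. The constants above are large, and no running time is claimed.

Several lines of earlier work are close to this one. Steinitz-type theorems order a family of vectors with respect to one norm. For example, Banaszczyk [3] obtains partial sums $O(\sqrt K+\sqrt{\log N})$ for $N$ unit vectors in $\mathbb R^K$ with sum zero. The contribution here is the control of all bandwidths and all lengths together.

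Greedy constructions work with one chosen kernel. They have been studied on graphs [7, 10], on manifolds and spheres [5, 8], and on the circle, where Denktaş [12] proves the optimal order for $s=d=1$. Optimal digital sequences for the diaphony are given in [15], and Sobolev bounds for fixed sample sizes on manifolds in [6].

Among the tools, iterated partial coloring follows Beck and Spencer [18], and repeated balanced halving also underlies kernel thinning [13]. Rule (8) is linear B-spline refinement, and the induced rule for $J$ is Chaikin's corner cutting [9]. What is added is the alternating compensation between two teams, which makes the rounding errors summable across scales.
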